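\documentclass[orivec]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Abs}{\mathtt{Abs}}
\newcommand{\supp}{\mathit{supp}}
\newcommand{\Ess}{\mathit{Ess}}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\len}{\mathit{len}}
\newcommand{\Stop}{\mathit{stop}}
\newcommand{\tup}{\mathit{tup}}

\begin{document}
\title{Anti-Unification over Disjoint Unions of Theories Has No General Combination Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Unification algorithms for disjoint equational theories can be combined, provided they handle free function symbols. A similar method has been sought for anti-unification, in particular for adding absorption to other theories. We show that there is none. We construct a finitely presented, convergent, regular, and collapse-free theory that has a unitary anti-unification algorithm, also with free symbols. Its union with commutativity is finitary, yet no algorithm computes the minimal complete sets of generalizations. For its union with absorption, not even a regular tree grammar for a complete set is computable. We then give two sharp positive results. A collapse-free theory can be combined with all collapse-free theories that have a unitary algorithm exactly when it has such an algorithm itself. For the grammar-based approach, we determine the largest class of theories with regular congruence classes that contains idempotence and is closed under renaming and disjoint union. Its effective members include all finite disjoint unions of associative, commutative, unital, idempotent, and absorption theories. For these, a single procedure enumerates a minimal complete set whenever one exists, and halts exactly when a finite one exists.
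\end{abstract}

\section{Introduction}

Anti-unification (AU) asks for the most specific patterns of which two given expressions are instances. It goes back to Plotkin and Reynolds~\cite{Plotkin70,Reynolds70}, and it is now used for clone detection, program repair, and library learning~\cite{Survey}. In these applications, different operators obey different laws. One may be commutative, another may have a unit, and a third may propagate an error value. It is therefore desirable to design an algorithm for each theory separately and to assemble the algorithms afterwards.

Modulo an equational theory, two terms may have several least general generalizations (lggs). An algorithm should then describe a minimal complete set of generalizations (mcsg). Depending on whether such sets are singletons, finite, infinite, or missing, a theory is called unitary, finitary, infinitary, or nullary.

Most work on equational AU treats a fixed list of axioms. Alpuente et al.~\cite{Alpuente14,Alpuente22} handle associative ($\mathsf{A}$), commutative ($\mathsf{C}$), and unital ($\mathsf{U}$) symbols. Cerna and Kutsia show that idempotence ($\mathsf{I}$) is infinitary~\cite{Idempotent}, and that one unital symbol is finitary while two are nullary~\cite{Unital}. Semirings are nullary as well~\cite{Semirings}. Ayala-Rinc\'on, Cerna, Gonz\'alez Barrag\'an, and Kutsia~\cite{Absorption} study absorption ($\Abs$), given by $f(x,\varepsilon_f)\approx\varepsilon_f\approx f(\varepsilon_f,x)$, and give a sound algorithm for its extension by $\mathsf{A}$ or $\mathsf{C}$ in~\cite{AbsAC}. A more generic method is due to Heinz and Burghardt~\cite{Burghardt05}. It turns regular tree grammars for the congruence classes of the input terms into a grammar for a complete, but not necessarily minimal, set of generalizations.

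The conclusion of~\cite{Absorption} asks how to combine AU modulo absorption with algorithms for other theories, and the survey~\cite{Survey} poses the combination problem for disjoint theories in general. For unification, the answer is classical: algorithms that handle free function symbols can be combined for arbitrary disjoint theories~\cite{SchmidtSchauss89,BaaderSchulz96}. For AU, the example of two units shows that the type can deteriorate, but there a complete set is still described by a computable grammar. The closest work to ours is by Ayala-Rinc\'on, Cerna, Kutsia, and Ringeissen~\cite{Combining}. They combine algorithms for regular collapse-free theories to produce specific solutions, and they develop a rule-based combination for finite syntactic theories.

We show that the analogue of the unification theorem fails, already for regular collapse-free theories and even when the union is finitary. We also determine the reach of two methods that do work. Below, a theory is \emph{effectively unitary} if its word problem is decidable and a one-element complete set is computable for every problem, with free symbols allowed. Our results are the following.
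\begin{enumerate}
\item[(i)] There is an effectively unitary, regular, and collapse-free theory $E_M$, given by a finite convergent system, such that finite complete sets modulo $E_M\cup K$ are not computable for \emph{any} disjoint theory $K$ in which some problem has two incomparable lggs. If such a $K$ is regular, or if $K$ is $\Abs$ with free constants, then grammars for complete sets are not computable either. For $K\in\{\mathsf{A},\mathsf{C},\mathsf{AC}\}$ the union is nevertheless finitary (Section~\ref{sec:negative}).
\item[(ii)] Collapse-free effectively unitary theories are closed under disjoint union. Hence they are exactly the collapse-free theories that can be combined with $E_M$ (Section~\ref{sec:unitary}).
\item[(iii)] Among theories with regular congruence classes, there is a largest class that contains $\mathsf{I}$ and is closed under renaming and disjoint union. We characterize its members, which we call \emph{tame}. They may have both collapsing and variable-erasing axioms (Section~\ref{sec:tame}).
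\item[(iv)] In an effectively tame theory, one can decide whether a term is an lgg and whether a finite set is complete. This yields a procedure that lists an mcsg whenever there is one, and halts exactly when there is a finite one (Section~\ref{sec:mcsg}).
\end{enumerate}

\section{Preliminaries}

We use the standard notions of term rewriting~\cite{BaaderNipkow} and tree automata~\cite{TATA}. Signatures $\F$ are finite, and $\V$ is a countably infinite set of variables. We write $\T(\F,Y)$ for the terms over $Y\subseteq\V$, $\V(t)$ for the variables of $t$, $t\sigma$ for the application of a substitution, and $\bar t$ for a tuple. The length of a term is its number of symbol and variable occurrences.

A \emph{theory} $E$ consists of a signature and a set of axioms, and $\approx_E$ is the induced equality. All theories are nontrivial: $x\not\approx_E y$ for distinct variables. A symbol is \emph{free} if it occurs in no axiom, and two theories are \emph{disjoint} if their signatures are. A theory is \emph{regular} if the two sides of each axiom have the same variables. It is \emph{collapse-free} if no variable is equal to a non-variable term. Thus $\Abs$ is collapse-free but not regular, while $\mathsf{U}$ and $\mathsf{I}$ are regular but not collapse-free.

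\begin{definition}[Generalization, lgg, mcsg]
We write $r\preceq_E s$ if $r\sigma\approx_E s$ for some $\sigma$, and then call $s$ an \emph{instance} of $r$. Let $\G_E(s,t)=\{r\mid r\preceq_E s \text{ and } r\preceq_E t\}$. A term $r\in\G_E(s,t)$ is an \emph{lgg} if every instance $r'\in\G_E(s,t)$ of $r$ satisfies $r'\preceq_E r$. A subset of $\G_E(s,t)$ is \emph{complete} if it contains an instance of every member of $\G_E(s,t)$. An \emph{mcsg} is a complete set of pairwise incomparable terms.
\end{definition}

Two terms are \emph{equivalent} if each is an instance of the other. If an mcsg exists, then the mcsg's are exactly the sets that contain one term from each equivalence class of lggs. Every finite complete set contains an mcsg.

\begin{definition}[Effectively unitary and finitary theories]
A theory is \emph{unitary} (\emph{finitary}) if, after adding any finite set of free symbols, every pair of terms has a complete set with one element (finitely many elements). It is \emph{effectively} so if, in addition, its word problem is decidable and such a set can be computed from the free symbols and the two terms.
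\end{definition}

Thus we count unitary theories as finitary, and we always allow free symbols, as in the combination theorems for unification.

\begin{definition}[Fork]
A \emph{fork} of a theory $K$ consists of terms $p,q$ and of $r_1,r_2\in\G_K(p,q)$ that have no common instance in $\G_K(p,q)$.
\end{definition}

\begin{example}\label{ex:fork}
Two incomparable lggs form a fork. Hence $\mathsf{A}$, $\mathsf{C}$, $\mathsf{AC}$, $\mathsf{U}$, and $\mathsf{I}$ have forks once suitable free symbols are present~\cite{Survey}. For $\Abs$ with free constants $a,b$, take $p=\varepsilon_f$, $q=f(a,b)$, $r_1=f(x,b)$, and $r_2=f(a,y)$. Modulo $\Abs$, the only common instances of $r_1$ and $r_2$ are $\varepsilon_f$ and $f(a,b)$, and neither generalizes both $p$ and $q$.
\end{example}

Let $\A_E=\T(\F,\V)/{\approx_E}$ be the free algebra. We let a term stand for its class when no confusion can arise. In a free algebra over an infinite set $B$, the \emph{support} $\supp(a)$ is the finite set of those $b\in B$ that occur in every term denoting $a$. We have $\supp(f(\bar a))\subseteq\bigcup_j\supp(a_j)$. Two homomorphisms that agree on $\supp(a)$ agree on $a$, as one sees by changing the image of one generator at a time. An element is \emph{closed} if its support is empty. Supports are computable when the word problem is decidable.

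A pair of terms is an element of the product algebra $\A_E^2$; see~\cite{FlaminioUgolini} for a systematic use of products in AU. The argument of Plotkin and Reynolds for the empty theory then takes the following form.

\begin{lemma}\label{lem:hom}
Let $\lambda:\A_E^2\to\A_E$ be a homomorphism with $\lambda(s,t)\in\G_E(s,t)$ for all $s,t$. Then $\{\lambda(s,t)\}$ is complete.
\end{lemma}
\begin{proof}
If $r\sigma\approx_E s$ and $r\rho\approx_E t$, then $\lambda(s,t)=r\{x\mapsto\lambda(x\sigma,x\rho)\mid x\in\V(r)\}$ in $\A_E$. \qed
\end{proof}

We use the known layered structure of the free algebra of a disjoint union. It is built from $\V$ by repeatedly applying the operations of one theory to elements produced by the other.

\begin{proposition}[\cite{Pigozzi74,BaaderSchulz98,BaaderTinelli}]\label{prop:layers}
Let $E_1,E_2$ be disjoint and $\A=\A_{E_1\cup E_2}$. There are a partition $\A=\V\uplus R_1\uplus R_2$ and a function $\rk:\A\to\mathbb{N}$ such that, for $i=1,2$:
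\begin{enumerate}
\item With the operations of $E_i$ alone, $\A$ is the free $E_i$-algebra over $B_i=\V\cup R_{3-i}$. We write $\supp_i$ for the corresponding support.
\item If $a\in R_i$ and $b\in\supp_i(a)$, then $\rk(b)<\rk(a)$.
\end{enumerate}
Given decision procedures for the two word problems, one can decide equality in $\A$, determine the part containing an element, and compute an $E_i$-term over $B_i$ that denotes it.
\end{proposition}

In particular, the union is conservative over both components. If $E_i$ is collapse-free, then $f(\bar a)\in R_i$ for every symbol $f$ of $E_i$.

\begin{lemma}[Projection]\label{lem:proj}
Let $E$ be collapse-free and disjoint from $K$, and let $p,q$ be $K$-terms. From $r\in\G_{E\cup K}(p,q)$ one can compute $r^\circ\in\G_K(p,q)$ such that $r'\preceq_{E\cup K}r$ implies $r'\preceq_K r^\circ$ for all $K$-terms $r'$.
\end{lemma}
\begin{proof}
Choose $z\notin\V(r)$, and interpret every symbol of $E$ in $\A_K$ as the constant function with value $z$. This is a model of $E\cup K$, because $E$ is collapse-free. Let $\varphi$ be the homomorphism into this model that fixes the variables, and put $r^\circ=\varphi(r)$. For a substitution $\sigma$, define $\sigma^\circ$ by $x\sigma^\circ=\varphi(x\sigma)$. If $r\sigma\approx_{E\cup K}p$, we may assume $z\sigma=z$, and then $r^\circ\sigma^\circ=\varphi(r\sigma)=p$. The same holds for $q$. Finally, $r'\theta\approx_{E\cup K}r$ gives $r'\theta^\circ=\varphi(r'\theta)=r^\circ$. \qed
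\end{proof}

\section{A Unitary Theory That Resists Combination}\label{sec:negative}

An AU algorithm for a unitary theory can identify any two subterms that generalize the same pair. A second theory may supply two such subterms that cannot be identified. We hide a computation behind an equality test between them.

\subsection{Generalization Procedure for One-Rule Definitions}

\begin{definition}[System of one-rule definitions]
Let the signature be divided into \emph{constructors} and \emph{defined symbols}. A \emph{system of one-rule definitions} has, for each defined symbol $d$, exactly one rule $d(l_1,\dots,l_n)\to c$, and no other rules. Here $l_1,\dots,l_n,c$ are built from constructors and variables, $c$ is not a variable, and both sides have the same variables.
\end{definition}

Left-hand sides need not be linear. Such a system terminates, by a path order that puts defined symbols above constructors, and it has no critical pairs. It is therefore convergent. Its theory is regular and collapse-free. Added free symbols count as constructors.

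Table~\ref{tab:rules} defines a function $\lambda$ on pairs of normal forms. It uses a fixed computable injection $(p,q)\mapsto x_{p,q}$ into $\V$.

\begin{table}
\centering
\caption{Generalization rules. The rule of the defined symbol $d$ is $d(l_1,\dots,l_n)\to c$.}\label{tab:rules}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|@{\quad}l@{\quad}r@{\;=\;}l@{\quad}|}
\hline
(Dec) & $\lambda(f(\bar p),f(\bar q))$ & $f(\lambda(p_1,q_1),\dots,\lambda(p_n,q_n))$\\
(ExpL) & $\lambda(c\tau,d(\bar q))$ & $d(\lambda(l_1\tau,q_1),\dots,\lambda(l_n\tau,q_n))$\\
(ExpR) & $\lambda(d(\bar p),c\tau)$ & $d(\lambda(p_1,l_1\tau),\dots,\lambda(p_n,l_n\tau))$\\
(Sol) & $\lambda(p,q)$ & $x_{p,q}$\quad in all other cases\\
\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:onerule}
The theory of a system of one-rule definitions is effectively unitary.
\end{lemma}
\begin{proof}
The cases of Table~\ref{tab:rules} are disjoint, since $c\tau$ has a constructor as its head. The normal form $c\tau$ determines the terms $l_j\tau$, and these are normal. Let $\nu(p)$ be the largest number of defined symbols on a branch of $p$. Every recursive call decreases, lexicographically, the pair consisting of $\nu(p)+\nu(q)$ and the total length of $p$ and $q$. So $\lambda$ is total and computable. By induction, the bindings $x_{p,q}\mapsto p$ and $x_{p,q}\mapsto q$ show that $\lambda(s,t)$ generalizes $s$ and $t$.

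By Lemma~\ref{lem:hom}, it remains to show that
\[\lambda(f(\bar p){\downarrow},f(\bar q){\downarrow})\approx f(\lambda(p_1,q_1),\dots,\lambda(p_n,q_n))\]
for normal forms $\bar p,\bar q$. If neither $f(\bar p)$ nor $f(\bar q)$ is a redex, this is (Dec). If exactly one is a redex, it is (ExpL) or (ExpR). Otherwise $f$ has a rule $f(\bar l)\to c$ with $\bar p=\bar l\tau$ and $\bar q=\bar l\tau'$. Put $x\mu=\lambda(x\tau,x\tau')$ for $x\in\V(c)$. By (Dec), $\lambda(w\tau,w\tau')=w\mu$ for every constructor term $w$ over $\V(c)$. The two sides are thus $c\mu$ and $f(\bar l\mu)$, which are equal in the theory. \qed
\end{proof}

\subsection{Uncomputability of Complete Sets}

Fix a deterministic two-counter machine $M$ with initial state $e_0$ and a single halting state $e_h$, for which halting from counter values $(n,0)$ is undecidable~\cite{Minsky67}. The constructors are $0$, a unary symbol $S$, and a ternary symbol for each state. In $e(x,y,z)$, the first two arguments are the counters, and the third is carried along unchanged. The instructions of $M$ give finitely many \emph{steps} $\delta:L_\delta\vdash L'_\delta$. For the first counter, an increment gives the first of the following steps, and a conditional decrement gives the other two:
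\begin{gather*}
e(x,y,z)\vdash e'(S(x),y,z),\\
e(S(x),y,z)\vdash e'(x,y,z),\qquad e(0,y,z)\vdash e''(0,y,z).
\end{gather*}
The second counter is treated in the same way. A term matches at most one $L_\delta$, and no $L_\delta$ has head $e_h$.

\begin{definition}[The theory $E_M$]
The defined symbols of $E_M$ are a unary symbol $d_\delta$ for each step $\delta$ and a symbol $\Stop$ of arity four. The rules are
\[d_\delta(L'_\delta)\to L_\delta,\qquad\qquad \Stop(x,y,z,z)\to e_h(x,y,z).\]
\end{definition}

The symbol $d_\delta$ undoes the step $\delta$, so a word of these symbols records a history, as in reversible computation~\cite{Bennett73}. By Lemma~\ref{lem:onerule}, $E_M$ is effectively unitary.

Let $K$ be disjoint from $E_M$. We apply Proposition~\ref{prop:layers} to $\A=\A_{E_M\cup K}$, with indices $M$ and $K$. Every element has a unique $E_M$-normal form over $B_M$, and the \emph{head} of the element is the head of this normal form. For a rule $d(\bar l)\to c$ we have:
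\begin{equation}\label{eq:inv}
\text{if $d(\bar a)$ has a constructor head, then $d(\bar a)=c\tau$ and $\bar a=\bar l\tau$ for some $\tau$.}
\end{equation}
In this case $\bar a$ is determined by $d$ and the element $d(\bar a)$.

\begin{theorem}[Uncomputability]\label{thm:uncomp}
Let $K$ be disjoint from $E_M$ and have a fork $(p,q,r_1,r_2)$. Consider $s_n=e_0(S^n(0),0,p)$ and $t_n=e_0(S^n(0),0,q)$ modulo $E_M\cup K$.
\begin{enumerate}
\item[(a)] If $M$ halts from $(n,0)$ after $k$ steps, then every complete set for $s_n,t_n$ contains a term of length greater than $k$ in which $\Stop$ occurs. Hence no algorithm computes a finite complete set for every $n$.
\item[(b)] Suppose that $K$ is regular, or that $K$ is $\Abs$ with the fork of Example~\ref{ex:fork}. If $M$ does not halt from $(n,0)$, then $\Stop$ occurs in no generalization of $s_n,t_n$. Hence no algorithm computes a regular tree grammar for a complete set for every $n$.
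\end{enumerate}
\end{theorem}
\begin{proof}
(a) Rename $r_1$ and $r_2$ apart. Let $\delta_1,\dots,\delta_k$ be the steps of the run and $m_1,m_2$ the final counter values. Put
\[r^*=d_{\delta_1}(\cdots d_{\delta_k}(\Stop(S^{m_1}(0),S^{m_2}(0),r_1,r_2))\cdots).\]
Instantiating both $r_1$ and $r_2$ to $p$ makes $r^*$ equal to $s_n$, and likewise for $q$ and $t_n$. So a complete set contains a generalization $r$ with $r=r^*\theta$ in $\A$ for some $\theta$.

Let $r\sigma=s_n$ in $\A$. Applying \eqref{eq:inv} $k+1$ times gives $r_1\theta\sigma=r_2\theta\sigma=p$. The same argument applies to $t_n$, so $r_1\theta$ generalizes $p$ and $q$. If $r_1\theta=r_2\theta$ in $\A$, then Lemma~\ref{lem:proj} gives a common instance of $r_1$ and $r_2$ in $\G_K(p,q)$, which is impossible. So the rule for $\Stop$ does not apply to the displayed occurrence in $r^*\theta$. Consequently, the normal form of $r$ over $B_M$ has the shape $d_{\delta_1}(\cdots d_{\delta_k}(\Stop(\dots))\cdots)$.

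We must check that no other term for this element avoids these symbols. For a set $\Delta$ of defined symbols, let $\chi(f)$ be $1$ if $f\in\Delta$ and $0$ otherwise. Define $\nu_\Delta:\A\to\mathbb{N}$ by recursion on the rank, with $\max\emptyset=0$:
\begin{itemize}
\item $\nu_\Delta(x)=0$ for $x\in\V$;
\item $\nu_\Delta(a)=\max\{\nu_\Delta(b)\mid b\in\supp_K(a)\}$ for $a\in R_K$;
\item for $a\in R_M$, evaluate its normal form by $\nu_\Delta(f(\bar a))=\chi(f)+\max_j\nu_\Delta(a_j)$. By regularity, its leaves in $B_M$ belong to $\supp_M(a)$ and so have smaller rank.
\end{itemize}
Then $\nu_\Delta(f(\bar a))\le\chi(f)+\max_j\nu_\Delta(a_j)$ for all $f$ and $\bar a$. For symbols of $K$, this follows from the inclusion of supports, since the second equation holds trivially for $a\in B_K$ too. For symbols of $E_M$, it holds because $\nu_\Delta(c\tau)=\max_j\nu_\Delta(l_j\tau)$. By induction, every term denoting $a$ has at least $\nu_\Delta(a)$ occurrences of symbols from $\Delta$. Taking for $\Delta$ the set of all defined symbols, and then $\{\Stop\}$, proves the claim about $r$. The greatest length in a finite complete set thus bounds the running time of a halting run, so computing such sets would decide halting.

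(b) Let $c_0=t_n,c_1,c_2,\dots$ be the configurations of the infinite run, each with third argument $q$. Put
\[\Gamma=\V\cup\{S^m(0)\mid m\ge0\}\cup\{c_j\mid j\ge0\}\subseteq B_K.\]
Let $H$ be the set of elements denoted by $K$-terms over $\Gamma$. In the case of $\Abs$, allow only terms without absorption constants. Then $q,t_n\in H$. We claim that $f(\bar a)\in H$ implies that $f\neq\Stop$ and that all $a_j$ lie in $H$.

Let $f$ be a symbol of $K$. If $K$ is regular, all terms denoting an element contain the same generators, which gives the claim. For $\Abs$, it holds because a term without absorption constants is alone in its congruence class.

Let $f$ be a symbol of $E_M$. Then $f(\bar a)\in R_M\cap H$, so $f(\bar a)$ is some $S^m(0)$ or some $c_j$. If $f$ is a constructor, its arguments are numerals or $q$. If $f$ is defined, then by \eqref{eq:inv} the right-hand side of its rule matches some $c_j$. Since $c_j$ is not halting, $f$ is $d_\delta$ for the step $\delta$ taken at $c_j$, and its argument is $c_{j+1}$.

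By the claim, no term equal to $t_n$ contains $\Stop$, and so no generalization of $t_n$ does. Together with (a), a complete set has a member containing $\Stop$ if and only if $M$ halts from $(n,0)$. This property is decidable for regular tree grammars. \qed
\end{proof}

Part (b) excludes every output format for which one can decide whether some represented term contains a given symbol.

\subsection{Anti-Unification Type}

Finite complete sets may also fail to exist in a union of regular collapse-free theories.

\begin{example}
The theory of the single rule $d(g(z,z))\to g(z,z)$ is effectively unitary by Lemma~\ref{lem:onerule}. Add $\mathsf{C}$, with a fork $(p,q,r_1,r_2)$ whose terms $r_1,r_2$ are renamed apart. Then every term $d^k(g(r_1,r_2))$ generalizes $g(p,p)$ and $g(q,q)$. As in the proof of Theorem~\ref{thm:uncomp}(a), its instances among the generalizations have length at least $k$. So there is no finite complete set.
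\end{example}

This is not the reason behind Theorem~\ref{thm:uncomp}. Recall that a theory is \emph{permutative} if each symbol and variable occurs equally often on the two sides of each axiom. Examples are $\mathsf{A}$, $\mathsf{C}$, and $\mathsf{AC}$. Such theories are collapse-free and have finite congruence classes.

\begin{theorem}[Finitary type]\label{thm:finitary}
If $K$ is permutative and disjoint from $E_M$, then $E_M\cup K$ is finitary.
\end{theorem}
\begin{proof}
We count added free symbols as symbols of $K$. Unfold $a\in\A$ into a term, by recursion on the rank, using normal forms for $R_M$ and arbitrary $K$-terms for $R_K$. Let $\len(a)$ be the length of this term, and let $\omega(a)$ be its length without the occurrences of $S$. Both are well defined because $K$ is permutative. The \emph{weight} of a pair $(a,b)$ is $(\omega(a)+\omega(b),\len(a)+\len(b))$, ordered lexicographically. Note that $\omega(L_\delta\tau)=\omega(L'_\delta\tau)$.

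Choose distinct variables $x_v$ for $v\in\A^2$. The \emph{value} of a term over these variables is obtained by evaluating it in $\A^2$ under $x_v\mapsto v$. A pair \emph{splits} if both components have the same $E_M$-constructor as head. Call a term \emph{reduced} if it contains no $x_v$ for which $v$ splits, and no subterm of the form $d_\delta(L'_\delta)\tau$.

Every generalization $r$ of $s,t$ has a reduced instance with value $(s,t)$. Indeed, if $r\sigma=s$ and $r\rho=t$, first replace each $x$ by $x_{(x\sigma,x\rho)}$. Next, replace $x_{f(\bar v)}$ by $f(x_{v_1},\dots,x_{v_n})$ as long as $f$ is a constructor. Finally, normalize with the rules for the symbols $d_\delta$. It therefore suffices to show that only finitely many reduced terms have a given value $v$. We use induction on the weight of $v$. Apart from $x_v$, such a term is $f(\bar r)$ with reduced arguments of values $\bar v$, and there are three cases.
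\begin{enumerate}
\item $f$ is a constructor or a symbol of $K$. Then there are finitely many possibilities for $\bar v$, and each $v_j$ has smaller weight.
\item $f$ is defined, and $f(\bar v)$ is a redex in at most one component. Then $f$ and $v$ determine $\bar v$, by \eqref{eq:inv} and the uniqueness of normal forms. Passing from $v$ to $v_j$ decreases $\omega$ in an irreducible component and does not increase it in the other.
\item $f$ is defined, and $f(\bar v)$ is a redex in both components. Suppose $f=d_\delta$, with argument $r'$. The value of $r'$ is a pair of instances of $L'_\delta$, so it splits. Hence $r'$ is not a variable, and its head is not a symbol of $K$.

Assume that its head is a constructor, which must be the head of $L'_\delta$. Wherever $L'_\delta$ has an argument with head $S$ or $0$, the corresponding argument of $r'$ has a value that splits with this head. That argument is not a variable, and its head is neither in $K$ nor defined, because the rules only produce states as heads. So it has the same head, $S$ or $0$. As $L'_\delta$ is linear, $r'$ matches $L'_\delta$, contrary to reducedness.

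Thus $r'$ has a defined head and falls under this case again. It follows that the whole term is $d_{\delta_1}(\cdots d_{\delta_k}(\Stop(\bar w))\cdots)$ with $k\ge0$, where the steps $\delta_1,\dots,\delta_k$ lead from the first component of $v$ to an element with head $e_h$. By determinism, $v$ determines these steps and the values of $\bar w$. Those values have smaller weight, since steps preserve $\omega$.
\end{enumerate}
In each case the induction hypothesis leaves finitely many terms. \qed
\end{proof}

\begin{corollary}\label{cor:nocomb}
The theories $E_M$ and $\mathsf{C}$ are finitely presented, regular, collapse-free, and effectively finitary. Their union is finitary and has a decidable word problem, but its mcsg's are not computable.
\end{corollary}
\begin{proof}
For $\mathsf{C}$, see~\cite{Alpuente14}. The rest follows from Lemma~\ref{lem:onerule}, Proposition~\ref{prop:layers}, and Theorems~\ref{thm:uncomp} and~\ref{thm:finitary}. \qed
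\end{proof}

\section{Combining Unitary Theories}\label{sec:unitary}

Theorem~\ref{thm:uncomp} does not apply to unitary partners. We show that collapse-free ones can indeed be combined, using their algorithms as black boxes. Call a pair in $\A_E^2$ \emph{indecomposable} if it is not of the form $f(\bar v)$ for any symbol $f$, constants included.

\begin{lemma}[The square is free]\label{lem:square}
Let $E$ be collapse-free and unitary, and let $J$ be the set of indecomposable pairs.
\begin{enumerate}
\item[(a)] $\A_E^2$ is the free $E$-algebra over $J$.
\item[(b)] If $(x,b)$ with $x\in\V$ lies in the support of $(s,t)$ over $J$, then $x\in\supp(s)$.
\item[(c)] If $E$ is effectively unitary, a term over $J$ denoting a given pair is computable.
\end{enumerate}
\end{lemma}
\begin{proof}
A tuple of terms $\bar r$ \emph{presents} a tuple of pairs $\bar v$ if $h(\bar r)=\bar v$ for some assignment $h:\V\to\A_E^2$. Every $\bar v$ has a \emph{greatest} presentation, that is, one that is an instance of every other under a single substitution. To see this, let $v_j=(p_j,q_j)$, and let $\tup$ be a new free symbol. The member of a one-element complete set for $\tup(\bar p)$ and $\tup(\bar q)$ is an instance of $\tup(\bar x)$, so it equals some $\tup(\bar g)$. The operation $\tup$ is injective by Proposition~\ref{prop:layers}. Interpreting it as the first projection removes it from $\bar g$ and from all substitutions involved, and preserves equations. This turns $\bar g$ into a greatest presentation.

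\smallskip\noindent\textbf{Independence.} Let $r,r'$ be terms over distinct variables $\bar y$. Suppose that $h$ maps $\bar y$ to distinct elements of $J$ and that $h(r)=h(r')$. The tuples $(r,\bar y)$ and $(r',\bar y)$ present the same tuple of pairs. Let $(g,\bar g)$ be its greatest presentation. Each $g_j$ evaluates to $h(y_j)\in J$, so the $g_j$ are distinct variables. The renaming $\bar y\mapsto\bar g$ thus makes both $r$ and $r'$ equal to $g$, whence $r\approx_E r'$. So $J$ freely generates a subalgebra of $\A_E^2$.

\smallskip\noindent\textbf{Cancellation.} We claim that
\begin{equation}\label{eq:cancel}
r\tau\approx_E r\tau'\ \text{ and }\ y\in\supp(r)\quad\text{imply}\quad y\tau\approx_E y\tau'.
\end{equation}
Put $h(z)=(z\tau,z)$ and $h'(z)=(z\tau',z)$ for $z\in\V$. These pairs are in $J$, since $E$ is collapse-free, and $h(r)=h'(r)$. As $h$ is injective, $h(y)$ lies in the support of $h(r)$ in the free subalgebra generated by $J$. So $h(y)=h'(z)$ for some $z$. The second components force $z=y$, which proves \eqref{eq:cancel}.

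\smallskip\noindent\textbf{Generation.} Let $r$ be a greatest presentation of a single pair $v$, with $h(r)=v$, and let $y\in\supp(r)$. If $h(y)=f(\bar w)$, then $r\{y\mapsto f(\bar z)\}$ with fresh $\bar z$ also presents $v$. Hence $r\{y\mapsto f(\bar z)\}\eta\approx_E r$ for some $\eta$. By \eqref{eq:cancel}, $f(\bar z)\eta\approx_E y$, which is impossible. So $h$ maps $\supp(r)$ into $J$. The other variables can be reassigned to any element of $J$. This proves (a).

For (b), write $(s,t)=h(r)$ with $h$ injective into $J$, $y\in\supp(r)$, and $h(y)=(x,b)$. Then $s=r\tau$, where $\tau$ takes the first components of $h$ on $\V(r)$. If $x\notin\supp(s)$, then $r\tau\{x\mapsto x'\}=r\tau$ for a new variable $x'$. Now \eqref{eq:cancel} gives $x'=x$, a contradiction.

For (c), run the AU algorithm on the pair, and find the two matching substitutions by enumeration. Then proceed as in the generation step. \qed
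\end{proof}

\begin{theorem}[Unitary combination]\label{thm:unitary}
The union of two disjoint, collapse-free, (effectively) unitary theories is collapse-free and (effectively) unitary.
\end{theorem}
\begin{proof}
The union is collapse-free because no nontrivial axiom has a variable as one side. Count added free symbols as symbols of $E_1$, and let $\A=\A_{E_1\cup E_2}$. By Proposition~\ref{prop:layers} and Lemma~\ref{lem:square}, $\A^2$ is the free $E_i$-algebra over the set $J_i$ of pairs that are indecomposable for the symbols of $E_i$. A pair outside $J_i$ has both components in $R_i$, so it belongs to $J_{3-i}$.

We define $\lambda:\A^2\to\A$. For $v\in J_1\cap J_2$, let $\lambda(v)$ be a variable $x_v$, with distinct variables for distinct pairs. For $v\notin J_i$, write $v$ as an $E_i$-term over $J_i$, and obtain $\lambda(v)$ by replacing each $w$ in the support of $v$ by $\lambda(w)$. Generators outside the support are replaced by any variable.

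This recursion is well founded. If such a $w$ is not in $J_1\cap J_2$, its first component lies in $R_{3-i}\subseteq B_i$. By Lemma~\ref{lem:square}(b), it belongs to $\supp_i$ of the first component of $v$, and so it has smaller rank.

By construction, $\lambda$ is the unique $E_i$-homomorphism that extends its restriction to $J_i$. This holds for $i=1,2$, so $\lambda$ is a homomorphism for the whole signature. By induction, mapping each $x_w$ to the first (second) component of $w$ maps $\lambda(s,t)$ to $s$ (to $t$). Lemma~\ref{lem:hom} shows that $\{\lambda(s,t)\}$ is complete.

In the effective case, Proposition~\ref{prop:layers} and Lemma~\ref{lem:square}(c) provide the terms over $J_i$. The word problems give their supports and decide membership in $J_i$. So the recursion is an algorithm. \qed
\end{proof}

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
For a collapse-free theory $K$ disjoint from $E_M$, the following are equivalent:
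\begin{enumerate}
\item $K$ is effectively unitary.
\item $E\cup K$ is effectively unitary for every collapse-free, effectively unitary theory $E$ disjoint from $K$.
\item $E_M\cup K$ is effectively finitary.
\end{enumerate}
The implication from 3 to 1 holds even if $K$ is not collapse-free.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:unitary} gives $1\Rightarrow2$, and Lemma~\ref{lem:onerule} gives $2\Rightarrow3$. Assume 3. By conservativity and Lemma~\ref{lem:proj}, $K$ is effectively finitary. If an mcsg had two elements, then $K$ with some free symbols would have a fork, contrary to Theorem~\ref{thm:uncomp}(a). So each computed complete set has a member that is an instance of all the others. It can be found by enumerating substitutions. \qed
\end{proof}

\section{Combining Theories with Regular Congruence Classes}\label{sec:tame}

For non-unitary theories, a combination method needs more from the components than an AU algorithm. The method of~\cite{Burghardt05} suggests asking for their congruence classes. We say that $E$ has \emph{regular classes} if $\{r\in\T(\F,Y)\mid r\approx_E t\}$ is a regular tree language for all terms $t$ and all finite $Y\subseteq\V$. This is unrelated to $E$ being a regular theory. We now determine when this property survives disjoint unions.

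In~\cite{Absorption}, a wild card $\star$ marks an argument whose value is irrelevant because it is absorbed. The same idea makes sense in any theory. A \emph{context} $C$ is a term with exactly one hole.

\begin{definition}[Essential subterm]
An element $a\in\A_E$ is an \emph{essential subterm} of $t$ if there is a context $C$ with $C[a]\approx_E t$ and $C[\star]\not\approx_E t$, where $\star$ is a variable not occurring in $C$ or $t$. The set of these elements is $\Ess(t)$.
\end{definition}

Equivalently, $t=C[a]$ for a context that is not constant as a function on $\A_E$. In particular, $t\in\Ess(t)$.

\begin{definition}[Tame theory]
A theory is \emph{tame} if
\begin{enumerate}
\item[(T1)] $\Ess(t)$ is finite for every term $t$, and
\item[(T2)] for a variable $x$, all elements of $\Ess(x)$ other than $x$ are closed.
\end{enumerate}
It is \emph{effectively tame} if, in addition, its word problem is decidable and $\Ess(t)$ is computable from $t$.
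\end{definition}

Call a finite set $D\subseteq\A_E$ a \emph{window} if merging all elements outside $D$ into one element $\star$ is a congruence. We denote the finite quotient by $\A_E/D$. This is a variant of the Rees quotient of a semigroup. An instance for arithmetic appears in~\cite[Example~12]{Burghardt05}.

\begin{lemma}\label{lem:window}
\begin{enumerate}
\item[(a)] A finite set $D$ is a window if and only if $\Ess(t)\subseteq D$ for all $t\in D$.
\item[(b)] Under (T1), $a\in\Ess(t)$ implies $\supp(a)\subseteq\supp(t)$ and $\Ess(a)\subseteq\Ess(t)$. In particular, $\Ess(t)$ is a window.
\item[(c)] If the word problem is decidable, then $\A_E/D$ and the sets $\Ess(t)$ for $t\in D$ are computable from a window $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that $D$ is closed under $\Ess$, and let $a,a'\notin D$. If $C[a]\in D$ or $C[a']\in D$, then $C$ is constant, so $C[a]=C[a']$. Hence $D$ is a window. Conversely, let $D$ be a window, $a\notin D$, and $C[a]=t\in D$. Then $C[z]=t$ for a fresh variable $z\notin D$, so $C$ is constant.

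(b) Every permutation of $\V$ that fixes $\supp(t)$ pointwise fixes $t$, and therefore preserves $\Ess(t)$. If $\supp(a)$ contained a variable outside $\supp(t)$, then $a$ would have infinitely many images, contrary to (T1). Next, let $t=C[a]$ and $a=C'[b]$ with $C,C'$ not constant. If $C[C']$ were constant, then $C'[z]\in\Ess(t)$ for a fresh variable $z$. Thus $z\notin\supp(C'[z])$, and $C'$ would be constant. So $b\in\Ess(t)$.

(c) The operation tables are obtained by representing $\star$ by a variable outside $D$. An element $a\in D$ is essential in $t$ if and only if some context maps $a$ to $t$, but not $\star$ to $t$, in $\A_E/D$. Contexts induce only finitely many functions on this algebra, and these can be listed. \qed
\end{proof}

\begin{example}\label{ex:tame}
The following theories are effectively tame. In each case we give a window containing $t$. For $t=x$, it consists of $x$ and closed elements.
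\begin{itemize}
\item Finitely presented theories with finite congruence classes, such as $\mathsf{A}$, $\mathsf{C}$, $\mathsf{AC}$, and the empty theory. Take the classes of all subterms of terms equal to $t$.
\item $\mathsf{I}$, $\mathsf{CI}$, $\mathsf{AI}$, and $\mathsf{ACI}$, for one binary symbol. The same set is finite and computable. For $\mathsf{I}$ and $\mathsf{CI}$, it consists of the subterms of the normal form of $t$. For $\mathsf{AI}$ and $\mathsf{ACI}$, it lies in the free algebra over $\V(t)$, which is finite and computable~\cite{GreenRees52}.
\item One binary symbol with any subset of $\mathsf{A}$, $\mathsf{C}$, $\mathsf{I}$, together with $\mathsf{U}$, $\Abs$, or both. These axioms adjoin a new unit or zero to the free algebra. Add the new elements to the window.
\item Semirings, commutative or not. Take the polynomials over $\V(t)$ whose degree and sum of coefficients do not exceed those of $t$. If $a$ is outside this set, then so is $a+b$, and so are $ab$ and $ba$ unless $b=0$.
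\end{itemize}
Abelian groups violate (T1). The axiom $g(g(x))\approx x$ violates (T2).
\end{example}

\begin{theorem}[Tame combination]\label{thm:tame}
The union of two disjoint (effectively) tame theories is (effectively) tame.
\end{theorem}
\begin{proof}
Let $\A=\A_{E_1\cup E_2}$, and let $\Ess_i$ refer to $\A$ as the free $E_i$-algebra over $B_i$. By (T2), there is a finite set $Z_i\subseteq R_i$ of closed elements such that $\Ess_i(b)=\{b\}\cup Z_i$ for all $b\in B_i$. Put $Z=Z_1\cup Z_2$. By recursion on the rank, define finite sets
\begin{align*}
D(x)&=\{x\}\cup Z &&\text{for } x\in\V,\\
D(a)&=\Ess_i(a)\cup Z\cup\textstyle\bigcup_{b\in\supp_i(a)}D(b) &&\text{for } a\in R_i.
\end{align*}
We show by induction that each of them is closed under $\Ess_1$ and $\Ess_2$.

For $c\in Z_i$, Lemma~\ref{lem:window}(b) gives $\Ess_i(c)\subseteq Z_i$. Moreover, $\Ess_{3-i}(c)=\{c\}\cup Z_{3-i}$, because $c\in B_{3-i}$. So $Z$ and $D(x)$ are closed. Now let $a\in R_i$ and $c\in\Ess_i(a)$. If $c\in B_i$, then $c\in\supp_i(a)$ by Lemma~\ref{lem:window}(b), and the induction hypothesis applies to $D(c)$. If $c\in R_i$, then $\Ess_i(c)\subseteq\Ess_i(a)$ and $\Ess_{3-i}(c)=\{c\}\cup Z_{3-i}$.

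By Lemma~\ref{lem:window}(a), merging the complement of $D(a)$ is a congruence for both signatures. So $D(a)$ is a window of the union that contains $a$, and (T1) follows. The elements of $Z$ remain closed in the union, so $D(x)$ gives (T2). In the effective case, $D(a)$ is computable by Proposition~\ref{prop:layers}, and Lemma~\ref{lem:window}(c) applies. \qed
\end{proof}

Neither condition can be weakened.

\begin{theorem}[Maximality]\label{thm:max}
Let $E$ be a theory and $E'$ a renamed copy of it, with $E$, $E'$, and $\mathsf{I}$ pairwise disjoint. Then $E\cup E'\cup\mathsf{I}$ has regular classes if and only if $E$ is tame. Hence the tame theories form the largest class of theories with regular classes that contains $\mathsf{I}$ and is closed under renaming and disjoint union.
\end{theorem}
\begin{proof}
In a tame theory, the finite quotient by the window $\Ess(t)$ recognizes the class of $t$. Together with Theorem~\ref{thm:tame}, this gives one direction. For the other, put $K=E\cup E'$ and assume that $K\cup\mathsf{I}$ has regular classes. Let $f$ be the idempotent symbol.

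\smallskip\noindent\textbf{$K$ satisfies (T1).} Let $t$ be a $K$-term, and let $Y\supseteq\V(t)$ be finite with at least two elements. Let $\A(Y)$ be the subalgebra of $\A_{K\cup\mathsf{I}}$ generated by $Y$. By the Myhill--Nerode theorem for trees, it has a congruence $\equiv$ of finite index of which $\{t\}$ is a class.

For distinct $a,a'\in\A(Y)$, consider the elements
\begin{equation}\label{eq:tower}
f(a,a'),\quad f(a,f(a,a')),\quad f(a,f(a,f(a,a'))),\quad\dots
\end{equation}
Their $\mathsf{I}$-normal forms over $B_{\mathsf{I}}$ have head $f$ and increasing length. So they are distinct elements of $R_{\mathsf{I}}\subseteq B_K$. In particular, $B_K\cap\A(Y)$ is infinite. Choose an injection of $\V$ into this set that fixes $\V(t)$. It extends to an embedding $\iota:\A_K\to\A(Y)$ with $\iota(t)=t$.

Suppose that $\Ess(t)$ is infinite in $\A_K$. Then it has distinct members $b,b'$ with $\iota(b)\equiv\iota(b')$. Let $C$ be a non-constant $K$-context with $C[b]=t$. By idempotence, all elements \eqref{eq:tower} for $a=\iota(b)$ and $a'=\iota(b')$ are congruent to $\iota(b)$. So the context $\iota(C)$ maps each of them to $t$. One of them is a generator in $B_K$ that occurs in neither $\iota(C)$ nor $t$. By freeness, $C[\star]\approx_K t$, a contradiction.

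\smallskip\noindent\textbf{$E$ is tame.} Non-constant contexts of a component remain non-constant in $K$, so $E$ inherits (T1). Suppose that $w\in\Ess(x)$ in $\A_E$ is neither $x$ nor closed. By Lemma~\ref{lem:window}(b), $\supp(w)=\{x\}$. Apply Proposition~\ref{prop:layers} to $E_1=E$ and $E_2=E'$. For $b\in B_i$, let $w_i(b)$ be the copy of $w$ in $E_i$, with $b$ in place of $x$. Then $w_i(b)$ lies in $R_i\subseteq B_{3-i}$, is essential in $b$, and has greater rank than $b$. By Lemma~\ref{lem:window}(b) for $K$, the infinitely many elements
\[w_1(x),\quad w_2(w_1(x)),\quad w_1(w_2(w_1(x))),\quad\dots\]
are all essential in $x$. This contradicts (T1) for $K$. \qed
\end{proof}

\section{Computing Minimal Complete Sets}\label{sec:mcsg}

The finite quotients also allow us to minimize. Part (a) of the next theorem is the construction of Heinz and Burghardt~\cite{Burghardt05}. For the other parts, we use the quotients of the candidate generalizations as well as those of the input terms.

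\begin{theorem}[Minimization]\label{thm:mcsg}
Let $E$ be effectively tame, and let terms $s,t$ be given.
\begin{enumerate}
\item[(a)] A tree automaton for a complete set of generalizations of $s,t$ is computable.
\item[(b)] It is decidable whether a given finite set is complete for $s,t$, and whether a given term is an lgg of $s,t$.
\item[(c)] There is a procedure that lists exactly one term from each equivalence class of lggs of $s,t$. Its output is an mcsg whenever an mcsg exists. It halts if and only if a finite mcsg exists.
\end{enumerate}
\end{theorem}
\begin{proof}
For a term $r$, let $Q_r=\A_E/\Ess(r)$. The element $r$ is not merged with any other in $Q_r$. So $r'\preceq_E r$ if and only if some assignment $\V(r')\to Q_r$ evaluates $r'$ to $r$. In particular, $\preceq_E$ and membership in $\G_E(s,t)$ are decidable.

(a) Let $X=\{x_v\mid v\in Q_s\times Q_t\}$. Let $L\subseteq\T(\F,X)$ consist of the terms that evaluate to $(s,t)$ under $x_v\mapsto v$. This is a regular subset of $\G_E(s,t)$. If $r\sigma\approx_E s$ and $r\rho\approx_E t$, replace each variable $x$ of $r$ by $x_v$, where $v$ is the image of $(x\sigma,x\rho)$. The result lies in $L$, so $L$ is complete.

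(b) The set $P_r=\{r'\in\T(\F,X)\mid r'\preceq_E r\}$ is effectively regular, being a union over the finitely many assignments $X\to Q_r$. A finite set $W\subseteq\G_E(s,t)$ is complete if and only if $L\subseteq\bigcup_{r\in W}P_r$, which is decidable.

A generalization $r$ fails to be an lgg if and only if $r\theta\in\G_E(s,t)$ and $r\theta\not\preceq_E r$ for some $\theta$. Both properties persist when the variables of $r\theta$ are replaced as in (a). So the condition says that $r\theta\in L\setminus P_r$ for some $\theta:\V(r)\to\T(\F,X)$. Take a complete deterministic bottom-up automaton for $L\setminus P_r$ in which all states are reachable. Such a $\theta$ exists if and only if some assignment of states to $\V(r)$ takes $r$ to a final state. There are finitely many assignments to check.

(c) Start with $W=\emptyset$ and enumerate $L$ by length. Output a term and add it to $W$ if it is an lgg that is not equivalent to a member of $W$. Halt as soon as $W$ is complete. Since $L$ is complete, every lgg is equivalent to a member of $L$, so a run that does not halt reaches every class of lggs. If the procedure halts, $W$ is a finite mcsg and again meets every class. If a finite mcsg exists, all classes are reached after finitely many steps, and then $W$ is complete. \qed
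\end{proof}

\begin{corollary}
Theorem~\ref{thm:mcsg} applies to every finite disjoint union of theories from Example~\ref{ex:tame}. In particular, it applies to finitely many free symbols together with finitely many binary symbols, each satisfying any subset of $\mathsf{A}$, $\mathsf{C}$, $\mathsf{U}$, $\mathsf{I}$, and $\Abs$ with its own constants.
\end{corollary}

The variables $x_v$ range over all pairs of states. This matters already for pure absorption, where a variable can be relevant for the two input terms at different positions.

\begin{example}
Let $s=g(\varepsilon_f,f(a,c))$ and $t=g(f(b,c),\varepsilon_f)$. Modulo $\Abs$, the language $L$ contains
\[r=g(f(z,x),f(z,y)),\quad\text{where } z=x_{(a,b)},\ x=x_{(\varepsilon_f,c)},\ y=x_{(c,\varepsilon_f)}.\]
On this input, the rules and abstraction sets of the preprint~\cite{Absorption} produce the four terms $g(w_1,w_2)$ with $w_1\in\{f(x',c),f(b,x')\}$ and $w_2\in\{f(y',c),f(a,y')\}$. In each of them, $w_1$ and $w_2$ have different first arguments, so none is an instance of $r$. Thus those rules are incomplete as stated there. Our results do not depend on them.
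\end{example}

\section{Conclusion}

We showed that anti-unification algorithms for disjoint theories cannot be combined in general. A single effectively unitary, regular, and collapse-free theory prevents the computation of finite complete sets for every partner that has a fork, including absorption. For commutativity, this happens although the union is finitary. We also proved two combination theorems with matching converses. Among collapse-free theories, exactly the effectively unitary ones can be combined with all collapse-free effectively unitary theories. Regular congruence classes survive unions with renamed copies and with idempotence exactly for tame theories. For effectively tame theories, one procedure produces every mcsg that exists.

Several questions remain open. Theorem~\ref{thm:unitary} assumes that both theories are collapse-free, and we do not know whether one of them may have collapse axioms. Theorem~\ref{thm:max} concerns regular congruence classes, so it leaves room for other methods for theories such as Abelian groups. Finally, the procedure of Theorem~\ref{thm:mcsg} recognizes the problems with a finite mcsg by halting. It does not decide this property, and it does not distinguish an infinite mcsg from a missing one.

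\begin{thebibliography}{99}

\bibitem{Alpuente14}
M.~Alpuente, S.~Escobar, J.~Espert, and J.~Meseguer.
A modular order-sorted equational generalization algorithm.
\emph{Inf. Comput.}, 235:98--136, 2014.

\bibitem{Alpuente22}
M.~Alpuente, S.~Escobar, J.~Meseguer, and J.~Sapi\~na.
Order-sorted equational generalization algorithm revisited.
\emph{Ann. Math. Artif. Intell.}, 90(5):499--522, 2022.

\bibitem{Absorption}
M.~Ayala-Rinc\'on, D.~M. Cerna, A.~F. Gonz\'alez Barrag\'an, and T.~Kutsia.
Equational anti-unification over absorption theories.
arXiv:2310.11136, version of October 2023.

\bibitem{Combining}
M.~Ayala-Rinc\'on, D.~M. Cerna, T.~Kutsia, and C.~Ringeissen.
Combining generalization algorithms in regular collapse-free theories.
In \emph{FSCD 2025}, LIPIcs 337, article 7, 2025.

\bibitem{BaaderNipkow}
F.~Baader and T.~Nipkow.
\emph{Term Rewriting and All That}.
Cambridge University Press, 1998.

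\bibitem{BaaderSchulz96}
F.~Baader and K.~U. Schulz.
Unification in the union of disjoint equational theories: Combining decision procedures.
\emph{J. Symb. Comput.}, 21(2):211--243, 1996.

\bibitem{BaaderSchulz98}
F.~Baader and K.~U. Schulz.
Combination of constraint solvers for free and quasi-free structures.
\emph{Theor. Comput. Sci.}, 192(1):107--161, 1998.

\bibitem{BaaderTinelli}
F.~Baader and C.~Tinelli.
Deciding the word problem in the union of equational theories.
\emph{Inf. Comput.}, 178(2):346--390, 2002.

\bibitem{Bennett73}
C.~H. Bennett.
Logical reversibility of computation.
\emph{IBM J. Res. Dev.}, 17(6):525--532, 1973.

\bibitem{Burghardt05}
J.~Burghardt.
E-generalization using grammars.
\emph{Artif. Intell.}, 165(1):1--35, 2005. arXiv:1403.8118.

\bibitem{Semirings}
D.~M. Cerna.
Anti-unification and the theory of semirings.
\emph{Theor. Comput. Sci.}, 848:133--139, 2020.

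\bibitem{Idempotent}
D.~M. Cerna and T.~Kutsia.
Idempotent anti-unification.
\emph{ACM Trans. Comput. Log.}, 21(2), 2020.

\bibitem{Unital}
D.~M. Cerna and T.~Kutsia.
Unital anti-unification: Type and algorithms.
In \emph{FSCD 2020}, LIPIcs 167, article 26, 2020.

\bibitem{Survey}
D.~M. Cerna and T.~Kutsia.
Anti-unification and generalization: A survey.
In \emph{IJCAI 2023}, pages 6563--6573, 2023.

\bibitem{TATA}
H.~Comon, M.~Dauchet, R.~Gilleron, F.~Jacquemard, D.~Lugiez, C.~L\"oding, S.~Tison, and M.~Tommasi.
\emph{Tree Automata Techniques and Applications}. 2008.

\bibitem{FlaminioUgolini}
T.~Flaminio and S.~Ugolini.
Generalization of terms via universal algebra.
arXiv:2502.18259, 2025.

\bibitem{AbsAC}
A.~F. Gonz\'alez Barrag\'an, D.~M. Cerna, M.~Ayala-Rinc\'on, and T.~Kutsia.
On anti-unification over absorption, associative, and commutative theories.
In \emph{UNIF 2024}, 2024.

\bibitem{GreenRees52}
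J.~A. Green and D.~Rees.
On semi-groups in which $x^r=x$.
\emph{Proc. Cambridge Philos. Soc.}, 48:35--40, 1952.

\bibitem{Minsky67}
M.~L. Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{Pigozzi74}
D.~Pigozzi.
The join of equational theories.
\emph{Colloq. Math.}, 30(1):15--25, 1974.

\bibitem{Plotkin70}
G.~D. Plotkin.
A note on inductive generalization.
\emph{Machine Intelligence}, 5:153--163, 1970.

\bibitem{Reynolds70}
J.~C. Reynolds.
Transformational systems and the algebraic structure of atomic formulas.
\emph{Machine Intelligence}, 5:135--151, 1970.

\bibitem{SchmidtSchauss89}
M.~Schmidt-Schau{\ss}.
Unification in a combination of arbitrary disjoint equational theories.
\emph{J. Symb. Comput.}, 8(1--2):51--99, 1989.

\end{thebibliography}
\end{document}
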